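\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\title{\LARGE \bf Data-enabled Policy Optimization with Optimal Polylogarithmic Dependence on the Data Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-enabled policy optimization (DeePO) solves the linear quadratic regulator (LQR) problem by projected gradient descent on a parameterization built from raw data. The best known iteration bound for this update, $\mathcal{O}(\kappa\log(1/\epsilon))$, is proportional to the condition number $\kappa$ of a data matrix. In this paper, we show that the same update with an explicit scalar stepsize rule needs only $\mathcal{O}((1+\log\kappa)^{m-1}\log(1/\epsilon))$ iterations for a system with $m$ inputs. The hidden constant does not depend on the data, every iterate is stabilizing, and the cost decreases monotonically. The proof rests on a gradient dominance property for each subspace of inputs. It needs no persistency of excitation and extends to noisy data and regularized costs. Finally, we show that for fixed $m$, no stepsizes that stay in the initial sublevel set can improve the worst-case dependence on $\kappa$ or $\epsilon$.
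\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is the standard test of whether a learning method can design a controller efficiently. Policy optimization (PO) treats it as a minimization over feedback gains. The cost is nonconvex but gradient dominated, so gradient descent finds the optimal gain~\cite{fazel}. Without a model, the gradient is usually estimated from many trajectories.

Zhao, D\"orfler and You~\cite{deepo} avoided this estimation by using the data-based closed-loop parameterization of~\cite{formulas}. Their data-enabled policy optimization (DeePO) method takes projected gradient steps computed from one batch of data. For noiseless and persistently exciting (PE) data, their main theorem states that a small constant stepsize reaches accuracy $\epsilon$ in $\mathcal{O}(1/\epsilon)$ iterations. The method has since been extended to adaptive control~\cite{adaptive,pgac} and tracking~\cite{kang24,kang26}. In particular, Kang, Zhao and You~\cite{kang24} showed that DeePO is the model-based gradient method scaled by a data matrix $M$, and deduced linear convergence; see also~\cite[Theorem 2]{kang26}. The resulting bound, the best we know for this update, is $\mathcal{O}(\kappa\log(1/\epsilon))$, where $\kappa$ is of the order of the condition number of $M$.

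The factor $\kappa$ can be arbitrarily large for a fixed plant. For instance, it is of order $\delta^{-2}$ if one input is probed with $\delta$ times the amplitude of another. One can remove it by changing the search direction, e.g., by whitening the data or by using natural gradient or Gauss--Newton steps~\cite{fazel,pgac}. Our question concerns the original update: how many iterations does it need if only its stepsize may be chosen?

In this paper, we answer this question for every fixed number $m$ of inputs. Let $w_1>\dots>w_r$, $r\le m$, be the distinct positive eigenvalues of the data matrix in \eqref{equ:N} below, and let $\kappa=w_1/w_r$. We give a stepsize rule that needs $\mathcal{O}(\Gamma\log(1/\epsilon))$ iterations, where
\begin{equation}\label{equ:Gamma}
\Gamma:=\prod_{j=1}^{r-1}\Big(1+\log\frac{w_j}{w_{j+1}}\Big)\le(1+\log\kappa)^{r-1}.
\end{equation}
We also prove a matching lower bound for every prescribed spectrum. Thus, the dependence on $\kappa$ drops from linear to polylogarithmic, and the exponent $m-1$ is exact.

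The closest work in optimization is the big-step-little-step method of Kelner et al.~\cite{bsls}, from which we take the idea of nesting short and long steps. They obtain polylogarithmic bounds for sums of \emph{non-interacting strongly convex} functions, together with a lower bound of the product form \eqref{equ:Gamma}. Their upper bound does not apply to DeePO, where the cost is nonconvex, the scales interact, and a long step may destabilize the system. Related step patterns appear in stiff integration~\cite{gear} and in local convergence under quartic growth~\cite{davis}. For general nonconvex functions with Lipschitz Hessians, stepsize design gives polynomial speedups~\cite{he,liu}. We handle the interaction through one scalar quantity per scale, which contracts under the steps of that scale and of all faster ones. Its form is motivated by slow manifolds in singular perturbation theory~\cite{kokotovic}.

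Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} gives the stepsize rule and proves the main theorem. Section~\ref{sec:reg} applies it to the regularized LQR, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conc} concludes.

\textbf{Notation.} The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\underline\sigma(\cdot)$ for the least singular value, $\rho(\cdot)$ for the spectral radius, and $\dagger$ for the pseudoinverse. The orthogonal projector onto $\ker X$ is $\Pi_X:=I-X^\dagger X$. Logarithms are natural, and $\log_+t:=\max\{\log t,0\}$.

\section{Problem Formulation}\label{sec:prob}

This section recalls the LQR problem and the DeePO update, and fixes our assumptions.

\subsection{The model-based LQR problem}

Let $x(t+1)=Ax(t)+Bu(t)$ with $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$ and $\mathbb{E}[x(0)x(0)^\top]=I_n$. Given $Q,R\succ0$, the LQR problem asks for the feedback $u(t)=Kx(t)$ minimizing
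$$
C(K):=\mathbb{E}\sum_{t=0}^\infty\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big).
$$

\subsection{Direct data-driven formulation}

The pair $(A,B)$ is unknown. We are given $T$ states, inputs and successor states as the columns of $X_-$, $U_-$ and $X_+$. The data are \emph{noiseless} if $X_+=AX_-+BU_-$, and \emph{PE} if $D_-:=[U_-^\top~X_-^\top]^\top$ has rank $m+n$. A matrix $G\in\mathbb{R}^{T\times n}$ with $X_-G=I_n$ represents the gain $K=U_-G$, and noiseless data satisfy $A+BK=X_+G$~\cite{formulas}. We consider
\begin{equation}\label{prob}
\begin{aligned}
&\text{minimize}~~J(G):=\Tr P_G\\
&\text{over}~~\mathcal{S}_G:=\{G\mid X_-G=I_n,\ \rho(X_+G)<1\},
\end{aligned}
\end{equation}
where, for a weight $W\succeq0$,
\begin{equation}\label{equ:lyap}
P_G=Q+G^\top(W+X_+^\top P_GX_+)G.
\end{equation}
The choice $W=U_-^\top RU_-$ is the problem of~\cite{deepo}, for which noiseless data give $J(G)=C(U_-G)$. Other weights arise from regularization. As in~\cite[Lemma 1]{deepo}, differentiating \eqref{equ:lyap} gives
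$$
\nabla J(G)=2(W+X_+^\top P_GX_+)G\Sigma_G,
$$
where $\Sigma_G=I_n+X_+G\Sigma_GG^\top X_+^\top$. The DeePO update is
\begin{equation}\label{equ:gd}
G^{k+1}=G^k-\eta_k\Pi_{X_-}\nabla J(G^k).
\end{equation}

Unless stated otherwise, we assume only that $Q\succ0$, $W\succeq0$ and $G^0\in\mathcal{S}_G$. Let $J^*$ be the optimal value of \eqref{prob}, and put
$$
e_k:=J(G^k)-J^*,\quad \mathcal{S}_G^0:=\{G\in\mathcal{S}_G\mid J(G)\le J(G^0)\}.
$$
In the setting of~\cite{deepo}, $J^*$ is the optimal LQR cost. Without PE, it is the optimum over the gains that the data represent. For noisy data, all statements concern the data-based closed loop $X_+G$, which may differ from the true one.

\section{DeePO with multiscale stepsizes}\label{sec:main}

We first state the stepsize rule. We then show that gradient dominance persists when only the fast variables are optimized, and use this to count the steps taken at each scale.

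\subsection{The stepsize rule}

Define the data matrix
\begin{equation}\label{equ:N}
N:=\Pi_{X_-}(W+X_+^\top QX_+)\Pi_{X_-}=\sum_{j=1}^rw_j\Pi_j,
\end{equation}
with distinct positive eigenvalues $w_1>\dots>w_r$ and spectral projectors $\Pi_j$. We exclude $N=0$, for which $J$ is constant, and set $w_{r+1}:=0$.

For noiseless data and $W=U_-^\top RU_-$, we have $X_+\Pi_{X_-}=BU_-\Pi_{X_-}$. The $w_j$ are then the positive eigenvalues of $(R+B^\top QB)M$, where $M:=U_-\Pi_{X_-}U_-^\top$. Hence $r\le m$. For PE data, $\kappa=w_1/w_r$ equals the condition number of $M$ up to a factor bounded by that of $R+B^\top QB$.

Let $p$ be any number such that
\begin{equation}\label{equ:p}
\|P_G\|\le p\,\underline\sigma(Q)\quad\text{for all }G\in\mathcal{S}_G^0.
\end{equation}
The computable choice $p=J(G^0)/\underline\sigma(Q)$ is always valid. Set
$$
l:=10p^6,\qquad\theta:=12l^3.
$$
Let $l_0\in(0,\infty]$ bound $|\nabla^2J(G)[Z,Z]|$ for $G\in\mathcal{S}_G^0$, $X_-Z=0$ and $\|Z\|_F=1$. Thus $1/l_0$ is the constant stepsize of~\cite{deepo}, and $l_0=\infty$ may be used if no bound is at hand.

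At iteration $k$, we compute the scores
$$
a_j:=w_j\Big(\sum_{i\le j}w_i^{-1}\|\Pi_i\nabla J(G^k)\|_F^2\Big)^{1/2}
$$
and choose
\begin{equation}\label{equ:rule}
\begin{aligned}
j_k&\in\arg\max_{1\le j\le r}\ \theta^ja_j,\\
\eta_k&=\max\Big\{\frac1{l_0},\ \frac{1}{2l\,\theta^{2j_k-2}\,w_{j_k}}\Big\}.
\end{aligned}
\end{equation}
We call $j_k$ the \emph{level} of step $k$. The rule needs one offline eigendecomposition and no line search.

\subsection{Partial gradient dominance}

Dividing $Q$, $W$ and $l_0$ by $\underline\sigma(Q)$ changes neither $p$ nor the iterates. In the proofs, we therefore assume $\underline\sigma(Q)=1$.

Write $N=V\Omega V^\top$ with $V^\top V=I$ and $\Omega=\diag(w_1I,\dots,w_rI)$. Let $S:=V\Omega^{-1/2}$ and
$$
f(Y):=J(G^0+SY),\quad g:=\nabla f(Y),\quad v:=\Omega g.
$$
The rows of $Y$ form $r$ blocks. We write $Y_j$, $Y_{\le j}$ and $Y_{>j}$ for $Y$ with all but the indicated blocks set to zero.

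\begin{lemma}\label{lem:coord}
Every $G\in\mathcal{S}_G$ equals $G^0+SY+Z$ with $X_-Z=0$ and $NZ=0$, and then $J(G)=f(Y)$. The iterates of \eqref{equ:gd} are $G^k=G^0+SY^k$, where $Y^0=0$ and $Y^+=Y-\eta v$. Moreover, $a_j=w_j\|g_{\le j}\|_F$ and $\langle g,v\rangle=\|\Pi_{X_-}\nabla J\|_F^2$.
\end{lemma}
\begin{proof}
The range of $V$ lies in $\ker X_-$. If $z\in\ker X_-$ is orthogonal to it, then $z^\top(W+X_+^\top QX_+)z=0$, so $Wz=0$ and $X_+z=0$. Such directions do not affect \eqref{equ:lyap}. Hence $\Pi_{X_-}\nabla J=VV^\top\nabla J=Sv$, where we used $g=S^\top\nabla J$. The remaining formulas follow by substitution.
\end{proof}

Let $\cL:=\{Y\mid G^0+SY\in\mathcal{S}_G^0\}$. For $G=G^0+SY$, write $P=P_G$, $\Sigma=\Sigma_G$, $F=X_+G$, and
$$
\mathcal{H}:=W+X_+^\top PX_+,\quad H:=S^\top\mathcal{H}S,\quad E:=S^\top\mathcal{H}G,
$$
so that $g=2E\Sigma$. Primes and hats denote the same quantities at $Y'$ and $\hat Y$. In these coordinates, the bounds we need depend on $p$ alone.

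\begin{lemma}\label{lem:basic}
The set $\cL$ is compact. For $Y,Y'\in\cL$ and $\Delta=Y'-Y$, it holds that
\begin{gather*}
I\preceq H\preceq pI,\quad I\preceq\Sigma\preceq p^2I,\quad\|F^t\|^2\le p(1-1/p)^t,\\
\|X_+S\|\le1,\quad\|E\|\le p,\quad\|\Delta\|\le2\sqrt p.
\end{gather*}
With $\Psi:=\Delta^\top E+E^\top\Delta+\Delta^\top H\Delta$, we also have
\begin{equation}\label{equ:diff}
\begin{aligned}
P'-P&=\Psi+F'^\top(P'-P)F',\\
f(Y')-f(Y)&=\Tr(\Sigma'\Psi).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal{H}_0:=W+X_+^\top QX_+$, so that $S^\top\mathcal{H}_0S=I$. Since $I\preceq Q\preceq P\preceq pI$, we have $X_+^\top X_+\preceq\mathcal{H}_0\preceq\mathcal{H}\preceq p\mathcal{H}_0$. This bounds $H$ and $X_+S$. Next, $F^\top PF\preceq P-I\preceq(1-1/p)P$ bounds $F^t$, and summing over $t$ bounds $\Sigma$. From $G^\top\mathcal{H}G\preceq pI$ we get
\begin{align*}
\|E\|&\le\|\mathcal{H}^{1/2}S\|\,\|\mathcal{H}^{1/2}G\|\le p,\\
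\|\Delta\|&=\|\mathcal{H}_0^{1/2}(G'-G)\|\le2\sqrt p.
\end{align*}
Thus $\cL$ is bounded. Its limit points satisfy $\rho(F)^2\le1-1/p$, so $f$ is continuous there and $\cL$ is closed.

Finally, \eqref{equ:lyap} gives $P'-P-F'^\top(P'-P)F'=G'^\top\mathcal{H}G'-G^\top\mathcal{H}G=\Psi$. Pairing with $\Sigma'$ gives the second identity.
\end{proof}

For $Y\in\cL$ and $1\le j\le r$, let $\hat Y$ minimize $f$ over the feasible $Y'$ with $Y'_{>j}=Y_{>j}$. It exists in $\cL$ by compactness. Define
$$
\phi_j(Y):=\big(f(Y)-f(\hat Y)\big)^{1/2}.
$$
Then $\phi_1\le\dots\le\phi_r$ and $\phi_r^2=f-J^*$. Freezing some rows of the policy leaves an LQR problem with fewer inputs, so the argument of~\cite{fazel} applies to each $\phi_j$.

\begin{lemma}[\textbf{Partial gradient dominance}]\label{lem:pl}
The minimizer $\hat Y$ is unique, $\hat E_{\le j}=\hat g_{\le j}=0$, and
\begin{gather}
\phi_j(Y)=\|\hat H^{1/2}(Y-\hat Y)\Sigma^{1/2}\|_F\ge\|Y-\hat Y\|_F,\label{equ:growth}\\
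\phi_j(Y)^2\le(l/8)\|g_{\le j}\|_F^2.\label{equ:pl}
\end{gather}
\end{lemma}
\begin{proof}
The domain of $f$ is open, so $\hat g_{\le j}=0$ and hence $\hat E_{\le j}=0$. Applying \eqref{equ:diff} from $\hat Y$ to $Y$ gives \eqref{equ:growth}, and applying it to two minimizers gives uniqueness. Now apply \eqref{equ:diff} from $Y$ to $\hat Y$. Since $\Delta_{>j}=0$ and $H\succeq I$, completing the square gives $\Psi\succeq-E_{\le j}^\top E_{\le j}$. Thus $\phi_j^2\le p^2\|E_{\le j}\|_F^2\le p^2\|g_{\le j}\|_F^2/4$.
\end{proof}

Each DeePO step also moves the frozen rows. The next lemma controls the effect of this motion.

\begin{lemma}[\textbf{Lipschitz bounds}]\label{lem:lip}
For all $Y,Y'\in\cL$ and all $j$,
\begin{align*}
\|g'-g\|_F&\le l\|Y'-Y\|_F,\\
\|\hat Y'-\hat Y\|_F&\le l\|(Y'-Y)_{>j}\|_F,\\
|\phi_j(Y')-\phi_j(Y)|&\le l\|Y'-Y\|_F.
\end{align*}
\end{lemma}

The proof, given in the Appendix, does not require the segment from $Y$ to $Y'$ to be feasible. Together with \eqref{equ:growth}, the lemma yields
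\begin{equation}\label{equ:gphi}
\|g_{\le j}\|_F\le\|g-\hat g\|_F\le l\phi_j.
\end{equation}

\subsection{Global convergence of DeePO}

If $g=0$, the iterate is optimal by \eqref{equ:pl} and no longer moves. We therefore consider steps from points $Y\in\cL$ with $g\ne0$. If such a step has level $i$, then $a_i>0$ and
\begin{equation}\label{equ:score}
\|v_q\|_F\le a_q\le\theta^{i-q}a_i\quad\text{for all }q.
\end{equation}
Call $j$ \emph{separated} if $w_{j+1}\le w_j/\theta$. The selected level $i$ is always separated. For $i<r$, this follows from $\theta a_{i+1}\le a_i$ and $\|g_{\le i+1}\|_F\ge\|g_{\le i}\|_F>0$.

We first show that the step decreases the cost, even if its slow blocks are dropped.

\begin{lemma}[\textbf{Descent}]\label{lem:descent}
Let \eqref{equ:rule} select level $i$ and stepsize $\eta$ at $Y$. For every $j\ge i$, we have $Y-\eta v_{\le j}\in\cL$ and
$$
f(Y-\eta v_{\le j})\le f(Y)-\tfrac\eta2\langle g,v_{\le j}\rangle.
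$$
\end{lemma}
\begin{proof}
Let $c:=\langle g,v_{\le j}\rangle\ge w_i\|g_{\le i}\|_F^2>0$. Then $\|Sv_{\le j}\|_F^2=c$, and \eqref{equ:score} gives
$$
\|v_{\le j}\|_F^2\le2\theta^{2i-2}a_i^2\le2\theta^{2i-2}w_ic.
$$
Put $\psi(t):=f(Y-tv_{\le j})$, and let $[0,t^*]$ be the maximal interval on which $Y-tv_{\le j}\in\cL$. Since $\psi'(0)=-c<0$ and $\cL$ is compact, $0<t^*<\infty$. By maximality, $\psi(t^*)=J(G^0)\ge\psi(0)$. On $[0,t^*]$,
$$
\psi''\le\min\{l\|v_{\le j}\|_F^2,\ l_0c\}\le c/\eta,
$$
so $\psi(t)\le\psi(0)-ct+ct^2/(2\eta)$. Taking $t=t^*$ shows that $t^*\ge2\eta$. Taking $t=\eta$ proves the claim.
\end{proof}

With $j=r$, this shows that all iterates stay in $\cL$. Next, define
$$
h_j(Y):=\|\Omega\hat g\|_F,\qquad z_j(Y):=w_j\phi_j(Y)-2l^2h_j(Y).
$$
Here, $h_j$ is the speed that the slow blocks would have if the first $j$ blocks were optimal. A moving minimizer cannot be tracked exactly, so $\phi_j$ need not decrease. The quantity $z_j$ subtracts an allowance for this lag.

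\begin{lemma}[\textbf{Contraction}]\label{lem:contract}
Let $j$ be separated, and let $Y^+=Y-\eta v$ be a step of level at most $j$. Then $\xi:=\eta w_j/l\le1/4$ and
\begin{equation}\label{equ:contract}
z_j(Y^+)\le(1-\xi)z_j(Y).
\end{equation}
If the level equals $j$, then also $\xi\ge\tau_j:=(2l^2\theta^{2j-2})^{-1}$ and
\begin{equation}\label{equ:own}
z_j(Y)\ge w_j\phi_j(Y)/2,\qquad\phi_j(Y^+)\le\phi_j(Y).
\end{equation}
\end{lemma}
\begin{proof}
Drop the index on $\phi,h,z$, and let $d:=\|v_{>j}\|_F$. Since $g_{\le j}\ne0$, \eqref{equ:gphi} gives $\phi>0$. The point $Y^\circ:=Y-\eta v_{\le j}\in\cL$ has the same partial minimizer as $Y$. By Lemma~\ref{lem:descent} and \eqref{equ:pl},
$$
\phi(Y^\circ)^2\le\phi^2-\tfrac\eta2w_j\|g_{\le j}\|_F^2\le(1-4\xi)\phi^2.
$$
Hence $\xi\le1/4$ and $\phi(Y^\circ)\le(1-2\xi)\phi$. The gradient at a partial minimizer is supported on the blocks $>j$. Thus, Lemma~\ref{lem:lip} and \eqref{equ:gphi} give
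\begin{align}
\phi^+&\le(1-2\xi)\phi+l\eta d,\label{equ:phiplus}\\
|h^+-h|&\le w_{j+1}l^2\eta d,\notag\\
|d-h|&\le w_{j+1}l\phi\le lw_j\phi/\theta.\label{equ:dh}
\end{align}
Using $\eta w_j=l\xi$ and $2l^3\le\theta$, we obtain
\begin{align*}
z^+&\le z-2\xi w_j\phi+\eta d\,(lw_j+2l^4w_{j+1})\\
&\le z-2\xi w_j\phi+2l^2\xi d\\
&\le z-\xi\big((2-2l^3/\theta)w_j\phi-2l^2h\big)\le(1-\xi)z.
\end{align*}

Now let the level equal $j$. Then $\xi\ge\tau_j$ by \eqref{equ:rule}. By \eqref{equ:score} and \eqref{equ:gphi}, $d\le2a_j/\theta\le2lw_j\phi/\theta$. Then \eqref{equ:dh} gives $2l^2h\le6l^3w_j\phi/\theta=w_j\phi/2$. Moreover, $l\eta d\le2l^3\xi\phi/\theta\le\xi\phi$, so $\phi^+\le\phi$ by \eqref{equ:phiplus}.
\end{proof}

It remains to count the steps. We write $z_j(k)$ for $z_j(Y^k)$, and similarly for the other quantities. Define the thresholds
$$
b_j(k):=\frac{\theta^{-j}}{2l}\max_q\theta^qa_q(k)>0.
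$$
By \eqref{equ:pl}, at every iteration,
\begin{equation}\label{equ:always}
z_j\le w_j\phi_j\le la_j\le2l^2b_j\le b_{j-1}/2.
\end{equation}
By \eqref{equ:own} and \eqref{equ:gphi}, at a step of level $j$,
\begin{equation}\label{equ:selected}
z_j\ge a_j/(2l)=b_j.
\end{equation}
Let $\kappa_j:=w_j/w_{j+1}$, $\Gamma_j:=\prod_{i<j}(1+\log\kappa_i)$ and $c_j:=\prod_{i\le j}(3/\tau_i)$.

\begin{lemma}\label{lem:count}
Let $\cI$ be a finite nonempty interval of iterations, starting at $k_0$, in which all levels are at most $j$. Then $|\cI|\le c_j\Gamma_j(1+\Lambda_j(\cI))$, where
$$
\Lambda_j(\cI):=\log_+\frac{w_j\phi_j(k_0)}{\min_{k\in\cI}b_j(k)}.
$$
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda_j(\cI)$, and let $t_1<\dots<t_\nu$ be the steps of level $j$ in $\cI$. Set $\zeta_i:=z_j(t_i)$ and $\zeta_{\nu+1}:=\min_{\cI}b_j$.

If $\nu\ge1$, then $j$ is separated and \eqref{equ:contract} holds throughout $\cI$. Since $z_j(t_\nu)>0$, the sequence $z_j$ is positive and nonincreasing on $[k_0,t_\nu]$. With \eqref{equ:selected},
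\begin{equation}\label{equ:chain}
w_j\phi_j(k_0)\ge\zeta_1\ge\dots\ge\zeta_\nu\ge\zeta_{\nu+1}.
\end{equation}
Moreover, $\zeta_{i+1}\le e^{-\tau_j}\zeta_i$ for $i<\nu$. Therefore
\begin{equation}\label{equ:nu}
\nu\le1+\Lambda/\tau_j,
\end{equation}
which also holds for $\nu=0$. This proves the case $j=1$.

For $j\ge2$, we use induction. Removing $t_1,\dots,t_\nu$ leaves intervals $\cI_0,\dots,\cI_\nu$ with levels at most $j-1$; empty ones are ignored. Since $\phi_{j-1}\le\phi_j$ and $b_{j-1}\ge b_j$,
$$
\Lambda_{j-1}(\cI_0)\le\log\kappa_{j-1}+\Lambda.
$$
For $i\ge1$, the interval $\cI_i$ starts at $t_i+1$, and \eqref{equ:own} gives
$$
w_{j-1}\phi_{j-1}(t_i+1)\le w_{j-1}\phi_j(t_i)\le2\kappa_{j-1}\zeta_i.
$$
On $\cI_i$ we have $b_{j-1}\ge2\zeta_{i+1}$. For $i<\nu$, this follows from \eqref{equ:always} and the monotonicity of $z_j$. For $i=\nu$, it follows from $b_{j-1}=\theta b_j$. Hence
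$$
\Lambda_{j-1}(\cI_i)\le\log\kappa_{j-1}+\log(\zeta_i/\zeta_{i+1}).
$$
By \eqref{equ:chain}, the last terms sum to at most $\Lambda$. The induction hypothesis now gives
\begin{align*}
|\cI|&\le\nu+c_{j-1}\Gamma_{j-1}\big((\nu+1)(1+\log\kappa_{j-1})+2\Lambda\big)\\
&\le c_{j-1}\Gamma_j(2\nu+1+2\Lambda)\le c_j\Gamma_j(1+\Lambda),
\end{align*}
where the last step uses \eqref{equ:nu} and $\tau_j\le1/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}[\textbf{Global convergence}]\label{thm:main}
For any data, any $G^0\in\mathcal{S}_G$ and any $p$ satisfying \eqref{equ:p}, the update \eqref{equ:gd} with the stepsizes \eqref{equ:rule} keeps $G^k\in\mathcal{S}_G^0$ and satisfies
\begin{equation}\label{equ:decrease}
J(G^{k+1})\le J(G^k)-\tfrac{\eta_k}{2}\|\Pi_{X_-}\nabla J(G^k)\|_F^2.
\end{equation}
For $\epsilon\in(0,1)$, it achieves $J(G^k)-J^*\le\epsilon\,(J(G^0)-J^*)$ whenever
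\begin{equation}\label{equ:bound}
k\ge\theta^{r^2}\,\Gamma\,\big(1+\log(1/\epsilon)\big),
\end{equation}
with $\Gamma$ as in \eqref{equ:Gamma}. In particular, for noiseless data and $W=U_-^\top RU_-$, every gain $U_-G^k$ stabilizes $(A,B)$, and it suffices that
$$
k\ge\theta^{m^2}(1+\log\kappa)^{m-1}\big(1+\log(1/\epsilon)\big).
$$
\end{theorem}
\begin{proof}
Feasibility and \eqref{equ:decrease} follow from Lemma~\ref{lem:coord} and from Lemma~\ref{lem:descent} with $j=r$. Suppose that $k\ge1$ and $e_k>\epsilon e_0$, and let $\cI=\{0,\dots,k-1\}$. By \eqref{equ:always} and monotonicity of the cost, $b_r>w_r\sqrt{\epsilon e_0}/(2l^2)$ on $\cI$. Hence
\begin{align*}
1+\Lambda_r(\cI)&\le1+\log(2l^2)+\tfrac12\log(1/\epsilon)\\
&<2l\big(1+\log(1/\epsilon)\big).
\end{align*}
Since $3/\tau_j=\theta^{2j-1}/(2l)$, we have $c_r\le\theta^{r^2}/(2l)$. Lemma~\ref{lem:count} then shows that $k$ violates \eqref{equ:bound}. The last claim follows from $r\le m$ and $X_+G^k=A+BU_-G^k$.
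\end{proof}

We compare Theorem~\ref{thm:main} with the constant-stepsize results~\cite{deepo,kang24,kang26}. Those results combine gradient dominance with the decrease \eqref{equ:decrease} for the stepsize $1/l_0$. Since $\eta_k\ge1/l_0$, the bounds obtained in that way remain valid under \eqref{equ:rule}.

Conversely, no constant stepsize avoids the factor $\kappa$. By \eqref{equ:diff}, the linearization of the update at the optimum is $\Delta\mapsto\Delta-2\eta\Omega H\Delta\Sigma$. By Lemma~\ref{lem:basic}, the map $\Delta\mapsto\Omega H\Delta\Sigma$ has an eigenvalue at least $w_1$ and a positive eigenvalue at most $p^3w_r$. The linearization thus has spectral radius at least $1-2p^3/\kappa$ for every $\eta>0$.

In the setting of~\cite{deepo}, the choice $p=C(K^0)/\underline\sigma(Q)$ makes $\theta$ independent of the data for a given initial gain $K^0$. The constant also has no explicit dependence on $n$. Indeed, let $P^*$ be the value matrix at an optimum. Then \eqref{equ:diff} gives $P_G\succeq P^*$, so
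\begin{equation}\label{equ:pstar}
p=(\|P^*\|+e_0)/\underline\sigma(Q)
\end{equation}
satisfies \eqref{equ:p}. However, $\theta^{m^2}$ is very large and has not been optimized. The improvement concerns the order of growth in $\kappa$ for fixed $m\ge2$. For $m=1$, the theorem recovers the known linear convergence.

\section{DeePO for the regularized LQR}\label{sec:reg}

For noisy data, \cite{deepo} adds the certainty-equivalence regularizer $\lambda\|\Pi_{D_-}G\Sigma_G^{1/2}\|_F^2$ or the robustness regularizer $\gamma\Tr(G\Sigma_GG^\top)$. Both are covered by \eqref{prob} with
\begin{equation}\label{equ:W}
W=U_-^\top RU_-+\lambda\Pi_{D_-}+\gamma I_T,\qquad\lambda,\gamma\ge0.
\end{equation}
Certainty equivalence calls for a large $\lambda$~\cite{deepo,ce}. For PE data with $T>m+n$, this makes $\kappa$ of order $\lambda$, even if the data are well conditioned. Under \eqref{equ:rule}, the price is a single logarithm. Part (c) below extends the implicit regularization property of~\cite[Theorem 2]{deepo} to arbitrary data.

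\begin{theorem}[\textbf{Regularization}]\label{thm:reg}
Consider \eqref{equ:gd} and \eqref{equ:rule} with the weight \eqref{equ:W} and $p=J(G^0)/\underline\sigma(Q)$.

(a) The bound \eqref{equ:bound} holds with $r\le m+1$ for noiseless data, and with $r\le m+n+1$ for arbitrary data.

(b) Fix the data, $Q,R,\gamma$, and $G^0\in\mathcal{S}_G$ with $\Pi_{D_-}G^0=0$. Uniformly over $\lambda\ge1$, relative error $\epsilon$ is reached in $\mathcal{O}((1+\log\lambda)(1+\log(1/\epsilon)))$ iterations.

(c) The iterates converge to the minimizer $G^\infty$ nearest to $G^0$ in Frobenius norm, and $\|R^{1/2}U_-(G^k-G^\infty)\|_F^2\le e_k$.
\end{theorem}
\begin{proof}
(a) Let $\mathcal{V}$ be the range of $\Pi_{X_-}[U_-^\top~X_+^\top]$. Its dimension is at most $m+n$, and at most $m$ for noiseless data. If $z\in\ker X_-$ is orthogonal to $\mathcal{V}$, then $U_-z=0$ and $X_+z=0$, so $Nz=(\lambda+\gamma)z$. Since $N$ vanishes on $(\ker X_-)^\perp$, we get $r\le\dim\mathcal{V}+1$.

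(b) The cost $J(G^0)$, and hence $\theta$, does not depend on $\lambda$. Write $N_\lambda=N_0+\lambda\Pi_{D_-}$. For $\lambda\ge1$, we have $N_\lambda\succeq N_1$ with the same kernel, so $w_r$ is bounded away from zero. By Weyl's inequality, the spectrum of $N_\lambda$ lies in $[0,\|N_0\|]\cup[\lambda,\lambda+\|N_0\|]$. Thus all ratios $\kappa_j$ are bounded, except for at most one that is $\mathcal{O}(\lambda)$. Hence $\Gamma=\mathcal{O}(1+\log\lambda)$.

(c) Let $Y^*$ be the unique minimizer of $f$, and set $G^\infty:=G^0+SY^*$. By Lemma~\ref{lem:coord}, the minimizers of $J$ are $G^\infty+Z$ with $X_-Z=0$ and $NZ=0$. Each such $Z$ is orthogonal to $G^\infty-G^0$, so $G^\infty$ is the nearest one. Finally, $\|Y^k-Y^*\|_F^2\le e_k$ by \eqref{equ:growth}, and $\|R^{1/2}U_-S\|\le1$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

This section shows that the factor $\Gamma\log(1/\epsilon)$ is necessary under all the assumptions of~\cite{deepo}, even if the stepsizes are chosen with full knowledge of the plant.

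\subsection{A polynomial estimate}

An estimate of the following product form was obtained through Green's functions in~\cite[Theorem 1.7 and Section 4]{bsls}. We give a short direct proof of the version we need.

\begin{lemma}\label{lem:poly}
Let $w_1>\dots>w_m>0$, and define $\Gamma$ by \eqref{equ:Gamma} with $r=m$. There are weights $\alpha_j>0$ with sum one such that every $\pi(x)=\prod_{i=1}^k(1-y_ix)$ with real $y_i$ satisfies
$$
\sum_{j=1}^m\alpha_j\int_1^2\pi(w_js)^2\,ds\ge\exp(-2\cdot10^mk/\Gamma).
$$
\end{lemma}
\begin{proof}
For $t\ge0$, let $\chi(t):=\min\{t,1\}+\log_+t$ and $\ell(t):=\int_1^2\log|1-ts|\,ds$. We claim that
\begin{equation}\label{equ:ell}
\ell(t)\ge\chi(t)-10\min\{t,1\}.
\end{equation}
For $t\le1/3$, the inequality $\log(1-ts)\ge-2ts$ gives $\ell(t)\ge-3t$. For $t\ge1/3$, note that the integral of $\log|x|$ over any unit interval is at least $-1-\log2$. Thus $\ell(t)\ge\log t-1-\log2$, which exceeds $-3\ge-9t$ on $[1/3,1]$ and exceeds $\log t-9$ on $[1,\infty)$. This proves \eqref{equ:ell}.

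Choose $\alpha_{j+1}=\alpha_j\chi(\kappa_j)/10$, normalized to have sum one. Then $\alpha_1\le10^{m-1}/\Gamma$. For real $y$, let $t_j:=|y|w_j$. Since $\chi$ is concave and increasing with $\chi(0)=0$,
\begin{align*}
10\alpha_{j+1}\min\{t_{j+1},1\}&=\alpha_j\chi(\kappa_j)\min\{t_{j+1},1\}\\
&\le\alpha_j\chi(t_j).
\end{align*}
Summing \eqref{equ:ell} with these weights gives $\sum_j\alpha_j\ell(t_j)\ge-10\alpha_1\ge-10^m/\Gamma$. As $|1-yw_js|\ge|1-t_js|$, it follows that
$$
\sum_j\alpha_j\int_1^2\log|\pi(w_js)|\,ds\ge-10^mk/\Gamma.
$$
Jensen's inequality completes the proof.
\end{proof}

\subsection{A worst-case example}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $w_1>\dots>w_m>0$ and $k\ge1$. There exist a controllable system with $m$ inputs and $k+1$ states, weights $Q,R\succ0$, noiseless PE data, and $G^0\in\mathcal{S}_G$ with the following properties for $W=U_-^\top RU_-$. The positive eigenvalues of $N$ are $w_1,\dots,w_m$, the bound \eqref{equ:p} holds with $p=4$, and all real stepsizes that keep $G^1,\dots,G^k$ in $\mathcal{S}_G^0$ satisfy
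$$
e_k\ge\tfrac12\exp(-2\cdot10^mk/\Gamma)\,e_0>0.
$$
\end{theorem}
\begin{proof}
Let $n=k+1$. Let $s_1,\dots,s_n\in(1,2)$ and $\omega_1,\dots,\omega_n>0$ be the nodes and weights of Gauss--Legendre quadrature on $[1,2]$, which is exact up to degree $2n-1$. For small $\beta\ge0$, set
\begin{gather*}
A=\diag\big(\sqrt{1-1/s_i}\big),\quad B=\beta\,[\mathbf{1}~~0]\in\mathbb{R}^{n\times m},\\
Q=I_n,\quad R=I_m-B^\top B\succeq I_m/2,
\end{gather*}
where $\mathbf{1}$ is the all-ones vector. The matrix $A$ is stable with distinct eigenvalues, so $(A,B)$ is controllable for $\beta>0$. With $\Omega=\diag(w_j)$, take the $m+n$ one-step experiments
$$
U_-=[\Omega^{1/2}~~0],\quad X_-=[0~~I_n],\quad X_+=[B\Omega^{1/2}~~A].
$$
Then $N=\diag(\Omega,0)$. In terms of $K=U_-G$, the update is $K^+=K-\eta\Omega\nabla C_\beta(K)$, where $C_\beta$ is the LQR cost. We start from $K^0_{ji}=(\alpha_j\omega_i/s_i)^{1/2}$, and write $\delta:=\frac12\exp(-2\cdot10^mk/\Gamma)$.

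For $\beta=0$, we have $C_0(K)-\min C_0=\sum_{j,i}s_iK_{ji}^2$, so $e_0=1$. After $t\le k$ steps, $K^t_{ji}=\pi(w_js_i)K^0_{ji}$ with $\pi(x)=\prod_{q<t}(1-2\eta_qx)$. Exactness of the quadrature and Lemma~\ref{lem:poly} give
\begin{equation}\label{equ:beta0}
e_t=\sum_j\alpha_j\int_1^2\pi(w_js)^2\,ds\ge2\delta.
\end{equation}

We now pass to small $\beta>0$. Since $C_\beta(K)\ge\|K\|_F^2/2$, the initial sublevel sets are uniformly bounded. Since $A$ is stable, $C_\beta\to C_0$ and $\nabla C_\beta\to\nabla C_0$ uniformly on bounded sets as $\beta\to0$. Hence the optimal costs converge and $e_0\to1$. Comparison with $K=0$ gives $P^*\preceq\diag(s_i)\preceq2I$, so $p=4$ is valid for small $\beta$ by \eqref{equ:pstar}.

Suppose that the claimed bound fails along a sequence $\beta\to0$. For each such $\beta$, take a violating run, and let $t\le k$ be its first index with $e_t<\delta e_0$. Along a subsequence, $t$ is constant and $K^0,\dots,K^t$ converge. For $q<t$, the limit of $K^q$ has cost gap at least $\delta$, so $\nabla C_0$ is nonzero there. Therefore $\eta_0,\dots,\eta_{t-1}$ are bounded and converge along a further subsequence. The limit is a run for $\beta=0$ with $e_t\le\delta$, contradicting \eqref{equ:beta0}.
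\end{proof}

Fix $m$ and $p\ge4$, and let $\epsilon\le1/4$. Consider the noiseless PE instances of any state dimension that satisfy \eqref{equ:p} and have spectrum $w_1>\dots>w_m$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the worst-case number of iterations under the best stepsizes that stay in $\mathcal{S}_G^0$ is
$$
\Theta\big(\Gamma\log(1/\epsilon)\big),
$$
with constants depending only on $m$ and $p$. For geometrically spaced $w_j$, this equals $\Theta((1+\log\kappa)^{m-1}\log(1/\epsilon))$. The example uses $n=k+1$ states, so it does not exclude faster rates whose constants depend on $n$.

\section{Conclusion}\label{sec:conc}

We have determined the worst-case dependence of the DeePO update on the data spectrum and the accuracy, for each fixed number of inputs. An explicit stepsize rule reduces the dependence on the condition number from linear to polylogarithmic, while preserving feasibility and monotone descent. The same analysis covers regularized costs and data that are noisy or not PE.

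The dependence on $m$ and $p$ remains open, since the constants in the two bounds are far apart. A rule with moderate constants would be needed for practical use. It would also be useful to extend the contraction in Lemma~\ref{lem:contract} to adaptive control, where the eigenspaces of $N$ change as data arrive.

\section*{Appendix: Proof of Lemma~\ref{lem:lip}}

Let $\Delta=Y'-Y$ and $\delta=\|\Delta\|_F$. We use the bounds of Lemma~\ref{lem:basic} throughout. In particular, $\|F\|\le\sqrt p$, $\|F'-F\|_F\le\delta$, and $\sum_t\|F'^t\|\|F^t\|\le p^2$ for any two points of $\cL$.

\emph{The gradient.} By \eqref{equ:lyap},
\begin{align*}
P'-F'^\top P'F&=Q+G'^\top WG'+F'^\top P'(F'-F),\\
P-F'^\top PF&=Q+G^\top WG-(F'-F)^\top PF.
\end{align*}
Subtracting gives
\begin{equation}\label{equ:mixed}
P'-P=E'^\top\Delta+\Delta^\top E+F'^\top(P'-P)F.
\end{equation}
Iterating this identity yields $\|P'-P\|_F\le2p^3\delta$. Next,
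\begin{equation}\label{equ:E}
E'-E=H\Delta+(X_+S)^\top(P'-P)F',
\end{equation}
so $\|E'-E\|_F\le3p^{7/2}\delta$. We also have
$$
\Sigma'-\Sigma=(F'\Sigma F'^\top-F\Sigma F^\top)+F'(\Sigma'-\Sigma)F'^\top.
$$
The first term has Frobenius norm at most $2p^{5/2}\delta$, so $\|\Sigma'-\Sigma\|_F\le2p^{9/2}\delta$. Since $g=2E\Sigma$,
$$
\|g'-g\|_F\le2(3p^{7/2}\cdot p^2+p\cdot2p^{9/2})\delta\le l\delta.
$$

\emph{The partial minimizer.} Let $\hat\Delta=\hat Y'-\hat Y$ and $d=\|\hat\Delta_{>j}\|_F=\|\Delta_{>j}\|_F$. Since $\hat E_{\le j}=\hat E'_{\le j}=0$, the identity \eqref{equ:mixed} for the pair $\hat Y,\hat Y'$ involves only $\hat\Delta_{>j}$. Hence $\|\hat P'-\hat P\|_F\le2p^3d$. Now write \eqref{equ:E} for this pair and take its inner product with $\hat\Delta_{\le j}$. The left-hand side vanishes, so
$$
\|\hat\Delta_{\le j}\|_F^2\le\langle\hat\Delta_{\le j},\hat H\hat\Delta_{\le j}\rangle\le(p+2p^{7/2})\,d\,\|\hat\Delta_{\le j}\|_F.
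$$
Thus $\|\hat\Delta\|_F\le4p^{7/2}d\le ld$.

\emph{The partial gap.} By \eqref{equ:growth}, $\phi_j=\|\hat H^{1/2}Z\Sigma^{1/2}\|_F$ with $Z=Y-\hat Y$. The three factors have spectral norms at most $\sqrt p$, $2\sqrt p$ and $p$. On symmetric matrices $\succeq I$, the square root is $\frac12$-Lipschitz in the Frobenius norm. Since $\|\hat H'-\hat H\|_F\le\|\hat P'-\hat P\|_F$, the three factors change by at most $p^3\delta$, $5p^{7/2}\delta$ and $p^{9/2}\delta$ in that norm. Changing one factor at a time gives
$$
|\phi_j(Y')-\phi_j(Y)|\le(2p^{9/2}+5p^5+2p^{11/2})\delta\le l\delta,
$$
which proves the last bound.

\end{document}
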